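# Log-Uniform Tokens-per-Parameter Ratios Are the Worst-Conditioned for Multi-Term Scaling Laws, and a Hyperbolic Cross Is Nearly the Best

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws are often fit to runs at a few tokens-per-parameter (TPP) ratios. Kricheli et al. (2026) showed that one ratio forces a condition number $\Omega(\varepsilon^{-2})$ in the exponent gap $\varepsilon$, and that two well-spread ratios repair a two-term law. We determine, up to a logarithm in the exponent, how far this repair extends to $r$ power-law terms and $K$ ratios. For $2\le K<2r$ the condition number is $\Theta(\varepsilon^{-2d})$ for an integer $d$, and every choice of ratios has $d\ge\lceil 3r/K\rceil-1$. The worst case over laws depends on the arithmetic of the ratios. Log-uniform ratios give $d=2r-K$, the largest possible value. An explicit set built from powers of 2 and 3 gives $d=O(r\log K/K)$, within any prescribed TPP range. The same bounds govern the number of runs needed to extrapolate, without linearization.

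## 1 Introduction

The Chinchilla law (Hoffmann et al., 2022) writes the loss as a constant plus one power of the model size $N$ and one power of the token count $D$. Kricheli et al. (2026) study fits from runs on rays $D=kN$. On one ray, terms with nearly equal exponents are hard to separate. A second ray separates them, and interior rays add little to the authors' diversity criterion. Their recipe therefore uses two distant ratios, with log-uniform spacing when more are wanted.

Richer laws also couple $N$ and $D$ (Li et al., 2025; Videau et al., 2026). For one interaction term, Kricheli et al. give an $\Omega(\varepsilon^{-2})$ bound on one ray and remark that at least three ratios may be needed. They leave open what $K$ ratios can achieve for such laws and where to place them.

**Key contributions.**

1. A lower bound for every design: order at least $\lceil3r/K\rceil-1$ until $K$ reaches $2r$ (Proposition 1, Theorem 1).
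2. An example showing that log-uniform ratios have the largest possible worst-case order, $2r-K$, and a proof that no other ratios do when $3\le K\le r$ (Theorem 1).
3. Our main result, a construction that meets the lower bound on the order up to $O(\log K)$ for all laws at once (Theorem 2).
4. The same bounds for the number of runs, with lower bounds that cover adaptive procedures (Theorem 3).
5. The exact rates for the interaction law of Kricheli et al., which needs four ratios (Corollary 1).

**Paper road-map.** Section 2 reviews earlier work, Section 3 states the results, and Section 4 discusses their use and limits. Appendix A lists standard facts and Appendix B contains the proofs.

## 2 Related work

Mlodozeniec and Frei (2026) study near-equivalent scaling-law fits that extrapolate differently. Zhao and Ren (2026) give a conditioning barrier for multi-power laws in one variable.

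In logarithmic coordinates our problem is the recovery of an exponential sum with clustered frequencies. In one variable, $r$ clustered terms amplify noise by $\varepsilon^{-(2r-1)}$ (Batenkov, Goldman and Yomdin, 2021). In several variables, the singular values of Vandermonde matrices are governed by an interpolation degree (Barthelmé and Usevich, 2021; Diab and Batenkov, 2026), an idea that Proposition 1 adapts. Diab and Batenkov sample a full grid and find that the worst configurations keep the univariate exponent, while generic ones are better conditioned. Moment-matching lower bounds are standard for mixtures (Wu and Yang, 2020).

For log-uniform ratios, our interpolation problem is that of double points on $\mathbb P^1\times\mathbb P^1$, which Catalisano, Geramita and Gimigliano (2005) solved for generic points. Hyperbolic crosses appear in exact recovery of multivariate exponential sums (Sauer, 2018; Diederichs, Kolountzakis and Papageorgiou, 2023), with one axis per variable. Here both axes lie in the single variable $\log k$. Our proof combines a Cayley–Bacharach argument (see Eisenbud, Green and Harris, 1996) with the Rolle method of Khovanskii (1991). The uniqueness in Theorem 1 adapts Castelnuovo's count of quadrics.

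**Relative to these analyses.** The new point is that the placement of the rays improves the *worst-case* exponent, by a nearly optimal factor. No genericity of the law is assumed.

## 3 Formal analysis

Informally, each ray reveals moments of the exponents, and the moment of degree $a$ is damped by $\varepsilon^a$. The conditioning is set by the highest degree that the fit needs.

For $r\ge2$ we consider
$$L(N,D)=E+\sum_{j=1}^rA_jN^{-\alpha_j}D^{-\beta_j},\qquad A_j>0,\tag{1}$$
with all $3r+1$ parameters free. On the ray $D=kN$, term $j$ equals $A_jk^{-\beta_j}N^{-s_j}$, where $s_j=\alpha_j+\beta_j$.

**Definition 1 (Shape and exponent gap).** A *shape* is a set $Z$ of $r$ points $(u_j,\beta_j)\in\mathbb R^2$ with distinct $u_j$ and distinct $\beta_j$. Its law at gap $\varepsilon$ has $s_j=s_0+\varepsilon u_j$, where $s_0>0$.

Like Kricheli et al., we let $\varepsilon\to0$ with everything else fixed. All examples below can be taken with positive exponents $\alpha_j,\beta_j$.

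**Definition 2 (Ladder).** A *ladder* is a set $\mathcal K=\{k_1<\dots<k_K\}$ of TPP ratios, each trained at the same $n\ge2r+1$ sizes. It is *log-uniform* if $k_\ell=k_1q^{\ell-1}$ for some $q$. We write $J$ for the Jacobian of (1) on this design.

### 3.1 Gauss–Newton conditioning and the order of a ladder

A *first-order functional* on a finite set of points $P$ in the $(u,\beta)$-plane has the form
$$\xi(f)=\sum_P\bigl(c_Pf+c'_P\,\partial_uf+c''_P\,\partial_\beta f\bigr)(P).$$
Let $W_i=\operatorname{span}\{u^ak^{-\beta}:0\le a<i,\ k\in\mathcal K\}$.

**Definition 3 (Order).** For $2\le K<2r$, the *order* $d(\mathcal K,Z)$ is the largest $i$ such that a nonzero first-order functional on $Z$ annihilates $W_i$. The *worst-case order* is $d^*(\mathcal K)=\max_Zd(\mathcal K,Z)$.

**Proposition 1 (Order and conditioning).** If $2\le K<2r$ and $d=d(\mathcal K,Z)$, then $\kappa(J^TJ)=\Theta(\varepsilon^{-2d})$. For all but finitely many $k'$, the Gauss–Newton predictive variance at $(N',k'N')$ is $\Theta(\sigma^2\varepsilon^{-2d})$, where $\sigma^2$ is the noise variance. If $K\ge2r$, then $\kappa(J^TJ)=\Theta(1)$.

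*Proof.* Appendix B.1.

**Theorem 1 (Limits of $K$ ratios).** Let $2\le K<2r$.

1. Every ladder and every shape satisfy $\lceil3r/K\rceil-1\le d(\mathcal K,Z)\le2r-K$.
2. A log-uniform ladder has $d^*(\mathcal K)=2r-K$. If $3\le K\le r$, no other ladder does.
3. If $r=K=3$, every shape has order 3 on a log-uniform ladder and order 2 on any other ladder.

*Proof.* Appendix B.2.

Thus for three terms the ratios $\{20,40,80\}$ give $\varepsilon^{-6}$, while the narrower $\{20,40,60\}$ give $\varepsilon^{-4}$.

### 3.2 A nearly optimal ladder

**Definition 4 (Cross ladder).** Fix $k_0,\tau>0$. A *cross ladder* of size $K$ contains
$$\bigl\{k_0(2^i3^j)^\tau:\ i,j\in\mathbb Z_{\ge0},\ (i+1)(j+1)\le M\bigr\},$$
where $M$ is the largest integer for which this set has at most $K$ elements. Any remaining ratios are arbitrary.

Taking $\tau$ small fits the ladder into any TPP range.

**Theorem 2 (Cross ladders).** There is an absolute constant $C$ such that every cross ladder with $2\le K<2r$ satisfies
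$$d^*(\mathcal K)\le C\,\frac{r\log K}{K}.$$

*Proof.* Appendix B.3.

With $K=r$ ratios, the worst-case condition number is $\Theta(\varepsilon^{-2r})$ on a log-uniform ladder and $\varepsilon^{-O(\log r)}$ on a cross ladder.

### 3.3 Holdout prediction without linearization

Let each run return its loss plus independent $\mathcal N(0,\sigma^2)$ noise. Treat $s_0$ and $\varepsilon$ as known, and write $\vartheta=(E,A,Z)$ with $\beta_1<\dots<\beta_r$.

**Theorem 3 (Number of runs).** Let $2\le K<2r$.

1. Put $d_-=2r-K$ for a log-uniform ladder and $d_-=\lceil3r/K\rceil-1$ otherwise. There are two parameter vectors such that, for every $N'$ and all but finitely many $k'$, the following holds for some $c>0$ and all small $\varepsilon$. Any procedure using $m\le c\sigma^2\varepsilon^{-2d_-}$ runs on the rays mispredicts $L(N',k'N')$ by at least $c$, with probability at least $1/4$ under one of the two. The procedure may choose its rays and any sizes $N\ge1$ adaptively.
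2. Put $d_+=\min\{2r-K,\lfloor Cr\log K/K\rfloor\}$ for a cross ladder and $d_+=2r-K$ otherwise. Split $m$ runs equally over the design, and fit by least squares over a fixed compact set of parameter vectors containing the truth. The expected error at any fixed $(N',D')$ is $O(\sigma\varepsilon^{-d_+}/\sqrt m)$, uniformly over that set.

*Proof.* Appendix B.4.

### 3.4 Applying to the interaction law

The interaction law of Kricheli et al. is (1) with $r=3$ and with $\beta_1=\alpha_2=0$ held fixed, which leaves eight parameters. We take $s_0=\beta_2$ and $u_2=0$.

**Corollary 1 (Four ratios).** For this law and any ladder, $J^TJ$ is singular if $K=1$. Its condition number is $\Theta(\varepsilon^{-6})$ if $K=2$, $\Theta(\varepsilon^{-4})$ if $K=3$, and $\Theta(1)$ if $K\ge4$.

*Proof.* Appendix B.5.

*Table 1: Exact growth of $\kappa(J^TJ)$ with three terms, for every shape.*

| Law | $K=2$ | $K=3$, log-uniform | $K=3$, other | $K=4$ | $K=5$ | $K\ge6$ |
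|---|---|---|---|---|---|---|
| Interaction law | $\varepsilon^{-6}$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ | $1$ | $1$ | $1$ |
| All exponents free | $\varepsilon^{-8}$ | $\varepsilon^{-6}$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ | $\varepsilon^{-2}$ | $1$ |

## 4 Discussion and conclusions

**The two-ratio repair does not survive an interaction term.** No threshold on TPP spread can bound the condition number of (1) uniformly in $\varepsilon$ when $K<2r$. **Log-uniform ratios can duplicate information.** On the curve $u=q^\beta$, raising the moment degree by one has the same effect as moving one rung down the ladder. Each extra ray then supplies only one new equation.

**A design recipe.** Use $2r$ ratios if the budget allows, or four for the interaction law. With fewer, a cross ladder has nearly the best worst-case order. For three free terms and three ratios, any spacing other than log-uniform has the optimal order.

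**Limitations.** We do not know whether the factor $\log K$ is necessary. Our constant $C$ exceeds $10^8$, so Theorem 2 settles a growth rate, and the statements for practical sizes are Theorem 1 and Corollary 1. The constants inside $\Theta$ depend on the ratios and the shape, and may dominate at a given $\varepsilon$. For large $r$ the worst shapes are special: on a log-uniform ladder, a generic shape has order at most $\lceil3r/K\rceil$ by Catalisano et al. We assume a well-specified law whose gaps share one scale, and we report no experiments.

## A Appendix - notation and standard facts

We write $[a,b,l]$ for the real polynomials of degree at most $a$ in $u$, $b$ in $z$ and $l$ in $w$. The symbol $\asymp$ hides constants independent of $\varepsilon$.

**(Z)** A nonzero real function $\sum_iP_i(t)e^{\lambda_it}$ with polynomial $P_i$ has fewer than $\sum_i(\deg P_i+1)$ real zeros, counted with multiplicity (Pólya and Szegő). Hence $K$ distinct exponentials interpolate any $K$ Hermite data.

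**(B)** Three polynomials in $[a,b,l]$ have at most $6abl$ isolated common zeros in $\mathbb C^3$. Two coprime polynomials in $[a,b,0]$ have at most $2ab$ common zeros in $\mathbb C^2$ (multihomogeneous Bézout; Morgan and Sommese).

**(G)** Over a field, the gcd of univariate polynomials of degree at most $b$, not all zero, is a combination of them with multipliers of degree at most $b$. To see this, pick one of largest degree and reduce the other multipliers modulo it.

## B Appendix - proofs and detailed derivations

### B.1 Proof of Proposition 1 (Order and conditioning)

**Lemma 1 (Damped moments).** Let $\eta$ be a linear combination of Hermite data at $2r$ nodes $u$, counted with multiplicity, in a fixed bounded interval. Put $g(t)=E_0+e^{-s_0t}\eta(e^{-\varepsilon ut})$. For small $\varepsilon$, uniformly in $E_0$ and $\eta$,
$$\max_{i\le n}|g(\log N_i)|\asymp\sup_{t\ge0}|g(t)|\asymp|E_0|+\sum_{a<2r}\varepsilon^a|\eta(u^a)|.$$

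*Proof.* Let $\sum_{a<2r}\pi_a(t)y^a$ interpolate $y\mapsto e^{-yt}$ at the nodes multiplied by $\varepsilon$. Then
$$g(t)=E_0+\sum_a\varepsilon^a\eta(u^a)\,e^{-s_0t}\pi_a(t).$$
Newton's formula gives $|\pi_a(t)|\le C'(1+t)^{2r}e^{C'\varepsilon t}$, which proves the upper bounds. It also gives $\pi_a(t)\to(-t)^a/a!$, uniformly in the nodes. By (Z), the functions $1$ and $t^ae^{-s_0t}$ $(a<2r)$ are independent on any $2r+1$ points. This proves the lower bounds. ∎

**Step 1: The Jacobian.** A fixed linear change of parameters preserves the rates, so we use directions $v=(\dot E,\dot A,\dot s,\dot\beta)$. Associate with $v$ the functional $\xi$ on $Z$ with
$$c_j=\dot A_j,\qquad c_j'=A_j\dot s_j/\varepsilon,\qquad c''_j=A_j\dot\beta_j.$$
The derivative of $L(N,kN)$ along $v$ is $\dot E+N^{-s_0}\xi(N^{-\varepsilon u}k^{-\beta})$. Lemma 1 on each ray gives
$$\|Jv\|\asymp|\dot E|+\sum_\ell\sum_{a<2r}\varepsilon^a|\xi(u^ak_\ell^{-\beta})|,\qquad |v|\asymp|\dot E|+|c|+\varepsilon|c'|+|c''|.\tag{2}$$
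Clearly $\|J\|\asymp1$. If $K\ge2r$, then by (Z) the terms with $a=0$ control $(c,c'')$, and those with $a=1$ then control $\varepsilon c'$. So $\kappa(J^TJ)\asymp1$.

Let $K<2r$. Appendix B.2 shows independently that $1\le d<2r$. No nonzero $\xi$ annihilates $W_{d+1}$, so (2) gives $\|Jv\|\gtrsim\varepsilon^d|v|$.

**Step 2: A direction attaining the bound.** We need a functional annihilating $W_d$ with $(c,c'')\ne0$. If $d=1$, one exists because $2r>K$. If $d\ge2$, take a nonzero $\xi$ annihilating $W_d$. Should it have $c=c''=0$, then $\sum_jc_j'f(u_j,\beta_j)=0$ for all $f\in W_{d-1}$. The operator $u\partial_u-(d-1)$ maps $W_d$ into $W_{d-1}$, so we may replace $\xi$ by
$$f\mapsto\sum_jc_j'\bigl(u\partial_uf-(d-1)f\bigr)(u_j,\beta_j),$$
which has $c\neq0$.

With $\dot E=0$, the corresponding $v$ has $|v|\asymp1$ and $\|Jv\|\lesssim\varepsilon^d$. This gives the condition number.

At a point with Jacobian row $\mathbf j$, the predictive variance is $\sigma^2\sup_v(\mathbf j^Tv)^2/\|Jv\|^2$. For our $v$ we have $\mathbf j^Tv\to N'^{-s_0}\xi(k'^{-\beta})$, which by (Z) vanishes for only finitely many $k'$. ∎

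### B.2 Proof of Theorem 1 (Limits of $K$ ratios)

**Lemma 2 (Universal upper bound).** Let $2\le K<2r$. Let $\xi$ be a first-order functional on a shape, or a difference of two measures each supported on a shape. If $\xi$ annihilates $W_{2r-K+1}$, then $\xi=0$.

*Proof.* In the first case, fix $j$ and choose $e_i\in\{0,1,2\}$ for $i\ne j$ with sum $2r-K$. By (Z), some $f\in W_1$ vanishes to order at least $2-e_i$ at each $\beta_i$ and has $f(\beta_j)=0$, $f'(\beta_j)=1$. Applying $\xi$ to $f\prod_i(u-u_i)^{e_i}$ gives $c_j''=0$. So $c''=0$.

Next take $f$ with $f(\beta_j)=1$ that vanishes at $\min(K,r)-1$ of the other $\beta_i$. Multiply it by $(u-u_i)^2$ for each remaining $i\ne j$, and by $1$ or $u-u_j$. The degree is at most $2\max(r-K,0)+1\le2r-K$, and applying $\xi$ gives $c_j'=c_j=0$.

In the second case, suppose $P$ is a support point. At most one other support point shares its $u$, and at most one shares its $\beta$. Choose at most $2r-K$ support points $P'$ with $u_{P'}\ne u_P$, including any that shares $\beta_P$, so that at most $K$ points remain. Choose $f\in W_1$ equal to $1$ at $P$ and $0$ at the other remaining points. Then $\xi\bigl(f\prod_{P'}(u-u_{P'})\bigr)\ne0$, a contradiction. ∎

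**Lemma 3 (Extremal functionals).** Let $r\ge3$ and $2\le K\le r$. Let a nonzero first-order functional $\xi$ on a shape annihilate $W_{2r-K}$. Then every $c_j'$ and every $c_j''$ is nonzero, and
$$f\mapsto p_f(x)=\prod_j(x-u_j)^2\;\xi\Bigl(\frac f{x-u}\Bigr)$$
is a bijection from $W_1$ onto the polynomials of degree less than $K$.

*Proof.* If $c_j'=0$, then $f\mapsto\xi((u-u_j)f)$ lives on $r-1$ points and annihilates $W_{2(r-1)-K+1}$. It is zero by Lemma 2. So $\xi$ lives on one point, and as it annihilates $W_2$ it is zero, a contradiction.

Expanding at $x=\infty$ gives $\deg p_f<K$. Also $p_f(u_j)$ is a nonzero multiple of $f(\beta_j)$. So $p_f=0$ gives $f$ at least $r\ge K$ zeros, whence $f=0$. The map is therefore bijective. Finally,
$$p_f(x)\equiv\gamma_j(x)\,f\bigl(\beta_j+(c_j''/c_j')(x-u_j)\bigr)\pmod{(x-u_j)^2},\tag{3}$$
where $\gamma_j(x)=(c_j'+c_j(x-u_j))\prod_{i\ne j}(x-u_i)^2$. The value and slope of $p_f$ at $u_j$ can be prescribed freely, so $c_j''\ne0$. ∎

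**Step 1: Item 1.** First-order functionals on $Z$ form a space of dimension $3r$, and $\dim W_i=iK$. This gives the lower bound. Lemma 2 gives the upper bound.

**Step 2: Log-uniform ladders.** Put $y=q^{-\beta}$, and let $Z$ lie on the graph $u=\mu(y)$ of a real Möbius map with denominator $\lambda(y)$. On the graph, each element of $W_{2r-K}$ equals $k_1^{-\beta}\lambda(y)^{-(2r-K-1)}$ times a polynomial in $y$ of degree at most $2r-2$. These form a space of dimension at most $2r-1$. So a nonzero combination of the $2r$ values and tangential derivatives at $Z$ annihilates them, and $d(\mathcal K,Z)=2r-K$.

**Step 3: Uniqueness.** Let $3\le K\le r$, and take $\xi$ as in Lemma 3. By (3), the values and slopes of $\sum_if_ig_i$ at $\beta_1,\dots,\beta_r$, for $f_i,g_i\in W_1$, are linear functions of $\sum_ip_{f_i}p_{g_i}$. That polynomial has degree at most $2K-2$, so these data span at most $2K-1$ dimensions.

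By (Z) they span $\min\{2r,|\mathcal K\cdot\mathcal K|\}$ dimensions, where $\mathcal K\cdot\mathcal K$ is the set of pairwise products. Hence the $2K-1$ numbers $k_1^2<k_1k_2<k_2^2<\dots<k_K^2$ are all the products. The product $k_{\ell-1}k_{\ell+1}$ lies strictly between $k_{\ell-1}k_\ell$ and $k_\ell k_{\ell+1}$, so it equals $k_\ell^2$. Thus $\mathcal K$ is log-uniform.

Item 3 follows because every three-point shape lies on the graph of a Möbius map. ∎

### B.3 Proof of Theorem 2 (Cross ladders)

Put $z=2^{-\tau\beta}$ and $w=3^{-\tau\beta}$, so that $w=z^\rho$ with $\rho=\log_23$ irrational. We show that a functional annihilating too many monomials places many points on an algebraic curve of small degree in $(u,z,w)$-space. Such a curve cannot meet the surface $w=z^\rho$ that often.

Call a first-order functional *admissible* if each line $u=\text{const}$ or $\beta=\text{const}$ contains at most two support points. For $Q\in\mathbb R[u,z,w]$, define the admissible functional $Q\xi$ by $(Q\xi)(f)=\xi(Qf)$. We say that $Q$ *kills* $\xi$ if $Q\xi=0$; then $Q$ vanishes on the support.

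The *length* of $\xi$ is $R=\dim\mathbb R[u,z,w]\xi$, so killing $\xi$ imposes at most $R$ linear conditions on $Q$. At each point, $Q\xi$ is a combination of the local part of $\xi$ and an evaluation. Hence the support has at least $R/2$ points.

**Proposition 2.** Let $M\ge100$ and $\Delta\ge10^8(R_0/M+1)$. No nonzero admissible functional of length $R_0$ annihilates all $u^az^iw^j$ with $a\le\Delta$ and $(i+1)(j+1)\le M$.

*Proof of Theorem 2 from Proposition 2.* Both kinds of functional in Lemma 2 are admissible, with length at most $4r$, and remain so after multiplication by $k_0^{-\beta}$. If $M\ge100$ and a nonzero one annihilates $W_i$, then $i<1+10^8(4r/M+1)$. Maximality of $M$ gives $M\le K<(M+1)(1+\ln(M+1))$, so $1/M=O(\log K/K)$. Since $K<2r$, we get $i\le Cr\log K/K$. If $M<100$, then $K$ is bounded and Lemma 2 suffices. ∎

We need three lemmas. Let $x$ be an indeterminate, and set
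$$\phi_\xi(z^iw^j)=\xi\Bigl(\frac{z^iw^j}{x-u}\Bigr)\in\mathbb R(x).$$
Extend $\phi_\xi$ linearly to polynomials in $z,w$ over any field containing $\mathbb R(x)$.

**Lemma 4 (Cauchy transform).** Let $\xi$ be admissible.

(a) If $\xi$ annihilates $[a,b,l]$ and $Q\in[a,b,l]$, then $\phi_\xi(Q(x,z,w))=\phi_{Q\xi}(1)$.

(b) Let $P$ be a support point, $\mathcal O=\mathbb R[[x-u_P]]$, $f\in\mathcal O[z,w]$, and let $y$ be $z$ or $w$. If $\phi_\xi(fy^i)=0$ for $0\le i\le3$, then $f(u_P,z_P,w_P)=0$.

*Proof.* (a) The quotient $(Q(x,z,w)-Q(u,z,w))/(x-u)$ is a polynomial in $x$ with coefficients in $[a,b,l]$, so $\xi$ annihilates it.

(b) Suppose $f$ is nonzero there. If another support point $P'$ has $u_{P'}=u_P$, replace $f$ by $(y-y_{P'})^2f$, which removes the contribution of $P'$. We still have $\phi_\xi(f)=\phi_\xi(yf)=0$. Points with $u\ne u_P$ contribute elements of $\mathcal O$, and $P$ contributes
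$$\frac{c_Pf+c_P''\partial_\beta f}{x-u_P}+\frac{c_P'f}{(x-u_P)^2},\qquad\text{evaluated at }\beta=\beta_P.$$
The absence of a double pole gives $c_P'=0$. Using $(y-y_P)f$ then gives $c_P''=0$, and using $f$ gives $c_P=0$. This contradicts $P$ being in the support. ∎

**Lemma 5 (A plane curve).** Let $a,b\ge0$ be integers. Let a nonzero admissible $\xi$ of length $R<(a+1)(b+1)$ annihilate $[a,2b+3,0]$. Let $F$ be the gcd of the space $I$ of polynomials in $[a,b,0]$ that kill $\xi$. Then $F$ kills $\xi$, and
$$\deg_uF\le R/(b+1),\qquad\deg_zF\le R/(a+1).$$

*Proof.* The degree bounds follow from
$$0<(a+1)(b+1)-R\le\dim I\le(a+1-\deg_uF)(b+1-\deg_zF).$$
By Gauss's lemma, $F(x,z)$ is also the gcd in $\mathbb R(x)[z]$. By (G), for $i\le3$ the polynomial $z^iF(x,z)$ is an $\mathbb R(x)$-combination of polynomials $z^jQ(x,z)$ with $Q\in I$ and $j\le b+3$. Lemma 4(a) gives $\phi_{F\xi}(z^i)=\phi_\xi(z^iF(x,z))=0$. Lemma 4(b) with $f=1$ shows that $F\xi$ has empty support. ∎

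**Lemma 6 (Counting real points).** Let $a,b,l\ge1$ be integers. Let $F\in[a,b,0]$ be irreducible over $\mathbb R$ and depend on both $u$ and $z$. Let $G\in[a,b,l]$ not be divisible by $F$. Then at most $218abl$ real points with $F=0$ and $z>0$ satisfy $F_z=0$ or $G(u,z,z^\rho)=0$.

*Proof.* By (B), at most $2ab$ points have $F=F_z=0$. On $X=\{F=0,\ F_z\ne0,\ z>0\}$, the coordinate $z$ is locally a nonconstant algebraic function of $u$. The analytic function $g=G(u,z,z^\rho)$ has isolated zeros on $X$. Otherwise, since $F\nmid G$, the function $z^\rho$ would be algebraic over $\mathbb R(z)$, contradicting the linear independence of the powers $z^{i+\rho j}$.

Take any $\nu$ zeros of $g$. For small $\delta>0$, each has two nearby solutions of $|g|=\delta$ with $g'\ne0$. After possibly changing the sign of $\delta$, we can mark $\nu$ points with $g=\delta$ and $g'\ne0$. By Sard's theorem we may take $\delta$ to be a regular value of $G$ on $X\times(0,\infty)$. The level set $Y$ is then an analytic curve, along which the complex variety $Y_{\mathbb C}=\{F=G-\delta=0\}$ is smooth of dimension one.

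The marked points lift to zeros of $\theta=\log w-\rho\log z$ on $Y$. The critical points of $\theta|_Y$ are the zeros of
$$\Xi=zw\det\frac{\partial(F,G,\theta)}{\partial(u,z,w)}=F_u(zG_z+\rho wG_w)-zF_zG_u\in[2a,2b,l].$$
At a marked point, $\Xi=-zF_zg'\ne0$.

Choose $B$ so large that the marked points are interior to the compact set
$$\Omega=\{|u|\le B,\ \ 1/B\le z,w\le B,\ \ |F_z|\ge1/B\}.$$
By avoiding finitely many values of $B$, we ensure that none of its eight boundary equations holds identically on an irreducible component of $Y_{\mathbb C}$.

Orient $Y$, and move forward from each marked point until first reaching $\partial\Omega$ or a zero of $\Xi$. This happens, because a noncompact component leaves $\Omega$ and a compact one contains a critical point. Two marked points cannot share a stopping point, since Rolle's theorem would place a critical point between them.

Each stopping point is an isolated solution on $Y_{\mathbb C}$ of one of nine equations in $[2a,2b,l]$. For $\Xi=0$ this holds because $\Xi$ is analytic along the path and nonzero at its start. By (B), $\nu\le9\cdot24abl=216abl$. ∎

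*Proof of Proposition 2.* Suppose that $\xi_0$ is such a functional.

**Step 1: Reduction to an irreducible curve.** Apply Lemma 5 with degrees $\lfloor\Delta/2\rfloor$ and $\lfloor M/8\rfloor$. It gives a nonconstant $F_0$ that kills $\xi_0$, with
$$\deg_uF_0\le8R_0/M\le8\Delta/10^8,\qquad b_0:=\deg_zF_0\le2R_0/\Delta\le2M/10^8.$$
Factor $F_0=F_1\cdots F_t$ into real irreducibles. Put $\xi_i=(F_0/F_i)\xi_0$, of length $R_i$. Then $F_i$ kills $\xi_i$, and $\xi_i\ne0$ because $F_0$ is the gcd.

Let $\mathcal M_i=F_1\cdots F_i\,\mathbb R[u,z,w]\xi_0$. Multiplication by $F_{i+1}\cdots F_t$ maps $\mathcal M_{i-1}/\mathcal M_i$ onto $\mathbb R[u,z,w]\xi_i$. Hence $\sum_{i\ge1}R_i\le R_0$.

Each $\xi_i$ annihilates $[\Delta/2,M/2,0]$, so Lemma 5 applies to it with the same degrees. The resulting gcd is a nonconstant divisor of $F_i$, hence is $F_i$. Thus
$$\deg_uF_i\le8R_i/M,\qquad b_i:=\deg_zF_i\le2R_i/\Delta.$$
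If $F_i$ depended on only one variable, admissibility would give $R_i\le4$, and both degrees would be zero. So it depends on both.

Since $\sum_{i\ge1}b_i=b_0$, some $i$ has $R_i/b_i\le R_0/b_0$. Fix it, and write $\xi,F,R,b$ for $\xi_i,F_i,R_i,b_i$.

**Step 2: A box inside the cross.** Set
$$T=2000,\qquad a=\lfloor\Delta/(2T)\rfloor,\qquad l=\lfloor8R/(b\Delta)\rfloor.$$
Then $a\ge\deg_uF\ge1$, $l\ge4$, and
$$abl\le4R/T<(a+1)b(l+1).\tag{4}$$
We have $Ta+\deg_uF_0\le\Delta$ and
$$\bigl((T+1)b+b_0+1\bigr)(2Tl+4)\le(T+3)(2T+1)b_0l\le8(T+3)(2T+1)R_0/\Delta\le M.$$
Therefore $\xi$ annihilates the box $\mathcal B=[Ta,(T+1)b,2Tl+3]$.

Let $I$ be the space of polynomials in $[Ta,Tb,Tl]$ that kill $\xi$. It has codimension at most $R$. Let $\mathbb F$ be the field $\mathbb R(x)[z]/(F(x,z))$, and map polynomials to $\mathbb F[w]$ by $u\mapsto x$. The space $[Ta,b-1,Tl]$ maps injectively. By (4) its dimension exceeds $T^2(a+1)b(l+1)/4>R$, so it contains a nonzero element of $I$. Hence the image of $I$ has a nonzero gcd $\Gamma\in\mathbb F[w]$, of degree at most $Tl$.

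**Step 3: A second equation of small degree.** Let $\Gamma_1,\dots,\Gamma_\nu$ be the distinct irreducible factors of $\Gamma$. Then $\nu\le Tl\le8TR/\Delta\le R/T$. Put $\mathbb L_i=\mathbb F[w]/(\Gamma_i)$.

Let $U$ be the image of $[a,b-1,l]$ in $\prod_i\mathbb L_i$, and let $U^{(T)}$ be the real span of products of $T$ elements of $U$. Since $I$ maps to zero, $\dim U^{(T)}\le R$.

Let $U_i\subset\mathbb L_i$ consist of the $i$-th coordinates of those elements of $U$ whose earlier coordinates vanish. Then
$$\dim U=\sum_i\dim U_i,\qquad\dim U^{(T)}\ge\sum_i\dim U_i^{(T)}.$$
By Puiseux's theorem, $\mathbb L_i$ embeds over $\mathbb R$ in a field of complex Laurent series. The nonzero elements of $U_i$ have at least $\frac12\dim U_i$ distinct orders of vanishing. Orders add under multiplication, and the $T$-fold sumset of $v$ integers has at least $T(v-1)$ elements. Hence $\dim U_i^{(T)}\ge T(\frac12\dim U_i-1)$. Summing gives
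$$\dim U\le2R/T+2\nu\le4R/T.$$
By (4), some nonzero $G\in[a,b-1,l]$ maps to zero. So $\Gamma$ divides a power of $G$ in $\mathbb F[w]$. Also $F\nmid G$, because $\deg_zG<b$.

**Step 4: $G$ vanishes on the support wherever $F_z\ne0$.** Let $P$ be such a support point, and put $\mathcal O=\mathbb R[[x-u_P]]$. There is $\zeta\in\mathcal O$ with $F(x,\zeta)=0$ and $\zeta(u_P)=z_P$. The map $z\mapsto\zeta$ embeds $\mathbb F$ in the fraction field of $\mathcal O$. Rescale $\Gamma$ to be primitive in $\mathcal O[w]$. The polynomial $H=F(x,z)/(z-\zeta)\in\mathcal O[z]$ has value $F_z(P)\ne0$ at $P$.

For $Q\in I$ and $j\le Tl+3$,
$$H\,Q(x,\zeta,w)\,w^j=H\,Q(x,z,w)\,w^j-F(x,z)\,\frac{Q(x,z,w)-Q(x,\zeta,w)}{z-\zeta}\,w^j.$$
The right side is an $\mathcal O$-combination of monomial multiples of $Q$ and $F$. These lie in $\mathcal B$ and kill $\xi$, so $\phi_\xi$ vanishes on both sides by Lemma 4(a). By (G), $\phi_\xi(H\Gamma w^j)=0$ for $j\le3$.

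Lemma 4(b) now gives $\Gamma(u_P,w_P)=0$. By Gauss's lemma, $\Gamma$ divides a power of $G(x,\zeta,w)$ in $\mathcal O[w]$. Therefore $G(P)=0$.

**Step 5: Contradiction.** The support of $\xi$ lies on $F=0$ and has at least $R/2$ points. By Step 4, Lemma 6 and (4), it has at most $218abl\le872R/T<R/2$ points. ∎

### B.4 Proof of Theorem 3 (Number of runs)

Associate with $\vartheta$ the measure $\sum_jA_j\delta_{(u_j,\beta_j)}$.

**Step 1: Two hard laws.** We construct two such measures that agree on $W_{d_-}$ and have different $\beta$-marginals.

For a log-uniform ladder, take $0<\beta_1<\dots<\beta_{2r}<s_0$ and set
$$u_j=q^{\beta_j},\qquad c_j=\frac{k_K^{\beta_j}}{\prod_{i\ne j}(u_j-u_i)}.$$
Then $\sum_jc_ju_j^ak_\ell^{-\beta_j}$ is the divided difference of $u^{a+K-\ell}$ at $2r$ nodes, which vanishes for $a<2r-K$. The $c_j$ alternate in sign, so the positive and negative parts are the required measures.

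For any other ladder, $d_-K<3r$. By invariance of domain, the map from $(A,Z)$ to the $d_-K$ moments is not injective on any nonempty open set. So two distinct measures agree on $W_{d_-}$. Suppose that their $\beta$-marginals agree and that $d_-\ge2$. Apply to both the substitution
$$u_j\mapsto\frac{u_j}{1+\delta u_j},\qquad A_j\mapsto A_j(1+\delta u_j)^{d_--1},$$
with $\delta>0$ small. The new moments are fixed linear combinations of the old ones, so they still agree. The weights now differ wherever the $u_j$ differed. If $d_-=1$, instead fix the $u_j$ and apply invariance of domain to the $2r>K$ remaining variables.

**Step 2: Lower bound.** Let $\xi$ be the difference of the two measures, and give both laws the same $E$. At $(N',k'N')$ the difference of the laws tends to $N'^{-s_0}\xi(k'^{-\beta})$. By (Z), this is nonzero for all but finitely many $k'$.

By Lemma 1, the laws differ by $O(\varepsilon^{d_-})$ on every ray, uniformly in $N\ge1$. The chain rule bounds the Kullback–Leibler divergence between the transcripts of any adaptive procedure by $O(m\varepsilon^{2d_-}/\sigma^2)$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. Every test between the two laws then errs with probability at least $1/4$ under one of them. This proves item 1.

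**Step 3: Upper bound.** Consider the map from $(A,Z)$ to its moments on $W_{d_++1}$. Lemma 2 and the proof of Theorem 2 cover both differences of measures and first-order functionals. So the map is injective and has injective differential, and hence is bi-Lipschitz on compact sets. By Lemma 1, on the design,
$$\|L_\vartheta-L_{\vartheta'}\|\gtrsim\varepsilon^{d_+}|\vartheta-\vartheta'|.$$
Let $\bar y$ be the vector of mean observed losses at the design points. The least-squares fit satisfies $\|L_{\hat\vartheta}-L_\vartheta\|\le2\|\bar y-L_\vartheta\|$, whose expectation is $O(\sigma/\sqrt m)$. The prediction at $(N',D')$ is Lipschitz in $\vartheta$, uniformly for small $\varepsilon$. This proves item 2. ∎

### B.5 Proof of Corollary 1 (Four ratios)

The fixed exponents impose $\dot\beta_1=0$ and $\dot\beta_2=\dot s_2$. In (2), this restricts $\xi$ to the seven-dimensional space given by $c_1''=0$ and $c_2''=\varepsilon c_2'$.

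**Case $K=1$.** The columns for $A_3$ and for $\beta_3$ at fixed $s_3$ are proportional.

**Case $K\in\{2,3\}$.** Put $d=5-K$. By Lemma 3, no nonzero functional with $c_1''=0$ annihilates $W_{d+1}$. So (2) gives $\|Jv\|\gtrsim\varepsilon^d|v|$.

Since $\dim W_d=6$, some allowed $\xi$ of unit norm annihilates $W_d$. On the annihilator of $W_d$, the quantity $|c|+|c''|$ is a norm. Indeed, if it vanishes, then $\sum_jc_j'f(u_j,\beta_j)=0$ for all $f\in W_{d-1}$. That space interpolates arbitrary values at the three points, so $c'=0$. Hence the corresponding $v$ with $\dot E=0$ has $|v|\asymp1$ and $\|Jv\|\lesssim\varepsilon^d$.

**Case $K\ge4$.** At $\varepsilon=0$, the entries of $Jv$ are
$$\dot E+N^{-s_0}\sum_j\bigl(\dot A_j-A_j\dot s_j\log N-A_j\dot\beta_j\log k\bigr)k^{-\beta_j}.$$
If they all vanish, so do the coefficients of $1$, $N^{-s_0}\log N$ and $N^{-s_0}$ on each ray. The first gives $\dot E=0$. By (Z), the second gives $\dot s=0$, and hence $\dot\beta_2=0$. The third is then a combination of four functions of $\log k$ with at least four zeros, so its coefficients vanish. Thus $J$ has full rank at $\varepsilon=0$, and continuity gives $\kappa(J^TJ)=\Theta(1)$. ∎
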